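\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\R{\mathbb R}
\def\D{\mathcal D}
\def\cF{\mathcal F}
\def\cE{\mathcal E}
\def\sfA{\mathsf A}
\def\sfE{\mathsf E}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Value of the Time Grid in a Mean-Variance Stackelberg Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mean-variance Stackelberg game of Huang and Zhu, an informed leader picks a time grid and samples a position at each of its dates. In the limit of dense deterministic grids, her equilibrium value is linear in the horizon $T$. We determine how far this value can be raised when the dates are stopping times. The rule for the dates is fixed at time $0$, the follower keeps the strategy found by Huang and Zhu, and each of the leader's selves plays an exact best response. Let $\rho\neq0$ be the Sharpe ratio of the stock, and let $T\to\infty$ with all other parameters fixed. The best equilibrium value then has exact order $e^{\rho^2T}(\log T)^3/\sqrt T$, against $e^{\rho^2T}$ under full commitment. This order is attained by grids that are deterministic and arbitrarily dense outside an exponentially unlikely event. If instead the mesh is almost surely at most $\alpha/(\rho^2\log T)$, there is a sharp threshold at $\alpha=1/2$. Below it, the best grid improves on the dense limit by $o(T)$. Above it, the improvement is $\exp(T^{1-1/(2\alpha)+o(1)})$.
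\end{abstract}

\section{Introduction}

An investor who cannot dictate what her future selves will buy may still be able to decide when they trade. This paper measures how much that power is worth.

The question comes from the Stackelberg game of Huang and Zhu \cite{HZ}. Two mean-variance investors with relative performance concerns trade a stock on $[0,T]$. The leader knows the drift $\mu$, and the follower filters it from prices. The leader randomizes her positions and is rewarded for their entropy. She cannot sample continuously, so her decision has two parts: a stochastic policy and a time grid $\D$. Huang and Zhu construct a Gaussian policy from which no self of the leader gains more than $C|\D|^{3/2}$ by deviating within a Wasserstein ball, where $|\D|$ is the mesh. She therefore takes $\D$ dense. In the limit of continuous sampling her value, net of initial wealth, is a constant multiple $\hat V$ of $T$; see \eqref{Vhat}.

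The grid is thus one of the leader's choices, but it is not optimized in \cite{HZ}. Moreover, the follower's equilibrium there is {\it pathwise}: it holds against every step function that the leader's position may trace. It therefore remains valid when her dates react to the stock price. We let the dates be stopping times. On each such grid the leader has a unique exact intrapersonal equilibrium (Lemma~\ref{lem:eq}). We call its value minus $\hat V$ the {\it premium} $\Gamma(\D)$ of the grid.

Assume that the Sharpe ratio $\rho=(\mu-r)/\sigma$ is nonzero, and fix all parameters except $T$. Our main result, Theorem~\ref{thm:best}, gives upper and lower bounds that match up to constants:
\begin{equation}\label{main1}
\sup_\D\Gamma(\D)\ \asymp\ e^{\rho^2T}\,\frac{(\log T)^3}{\sqrt T}\qquad\hbox{as }T\to\infty.
\end{equation}
For comparison, an investor with risk aversion $\gamma_1$ who commits to all her positions has mean-variance value $(e^{\rho^2T}-1)/(2\gamma_1)$; see \cite{ZL}, and \cite{WZ} for the entropy-regularized problem. Commitment to dates alone recovers the whole exponential rate, but it must lose a factor of order $\sqrt T/(\log T)^3$.

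The grids that attain \eqref{main1} are dense except on a rare event. It is natural to ask how small an almost sure bound on the mesh must be to rule out large premiums. Theorem~\ref{thm:mesh} shows that, under the same assumptions,
\begin{equation}\label{main2}
\sup\Big\{\Gamma(\D):|\D|\le\frac{\alpha}{\rho^2\log T}\Big\}=
\begin{cases}
o(T),&0<\alpha<1/2,\\
\exp\big(T^{1-1/(2\alpha)+o(1)}\big),&\alpha>1/2.
\end{cases}
\end{equation}
In particular, a mesh that tends to zero as $T$ grows can still leave a premium larger than every power of $T$.

Both results rest on one mechanism. Each self hedges the gains that she expects from her successors. As a result, her own expected gain is, up to an additive term, a weighted average of theirs. The weights have mean one but can be negative. If the grid prescribes profitable trading only after outcomes of positive weight, the expected gain is multiplied by a factor larger than one. Repeating this makes some self willing to take an exponentially large position. We place such chains in states that are far more likely under the risk-neutral measure than under the true one. The earlier selves then sell the anticipated gains at their risk-neutral price.

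The upper bounds limit the speed of this multiplication. When a time $s$ remains, no grid produces an expected gain above $\exp(C(1+s)^3e^{\rho^2s})$ (Lemma~\ref{lem:double}). Exponentially large gains must therefore come from positions opened at least about $\rho^{-2}\log T$ before the end. Holding one position over that last stretch causes the polynomial loss in \eqref{main1}. The threshold in \eqref{main2} arises because, on a step of length at most $h$, a negative weight needs a price move of probability about $e^{-1/(2\rho^2h)}$.

Several ingredients are known. The backward recursion for equilibrium mean-variance positions is due to Basak and Chabakauri \cite{BC} and, in general filtrations, to Czichowsky \cite[Lemma 3.2]{Cz}, who relates it to local risk minimization. The weights are the one-step densities of the minimal martingale measure, and signed martingale measures are classical in discrete-time quadratic hedging \cite{Sch}. Convergence of discrete equilibria on a fixed horizon is proved in \cite{Cz} and, with rates for a class of diffusions on uniform grids, by Desmettre \cite{De}. Our Lemma~\ref{lem:dense} is a simple statement of that kind. Bensoussan, Wong and Yam \cite{BWY} show that constraining positions can raise an equilibrium mean-variance value. Pedersen and Peskir \cite{PP} choose a selling time under a mean-variance criterion. Cai et al.\ \cite{CFRT} use asymmetric rebalancing barriers to give a hedging error a favorable mean, and Step 1 of the proof of Theorem~\ref{thm:mesh} uses a similar device. We know of no earlier result on the best equilibrium value over grids of stopping times.

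Section~\ref{sec:setup} describes the model, and Section~\ref{sec:eq} solves the leader's problem on a given grid. Sections~\ref{sec:mesh} and~\ref{sec:best} prove \eqref{main2} and \eqref{main1}, respectively. The lemmas are proved in the appendix.

\section{The Setup}\label{sec:setup}

\subsection{The Two Investors}

We recall the model of \cite{HZ}. The interest rate is $r$, and the stock follows $dS=\mu S\,dt+\sigma S\,dW$ with $\sigma>0$ and $\mu\in\{\mu_1,\mu_2\}$, $\mu_1>\mu_2$. We take the view of the leader (investor 1), so $\mu$ is a known constant. Throughout, we assume
\[
\rho:=(\mu-r)/\sigma\neq0.
\]
Let $(\cF_t)$ be the augmented filtration of $W$, which is also that of $S$. Investor $i$ holds a discounted amount $u_i$ in the stock and has discounted wealth $X_i$. The investor's criterion is mean-variance, with risk aversion $\gamma_i>0$, applied to $X_i-\lambda_i(X_1+X_2)/2$, where $\lambda_i\in[0,1)$. Put
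\[
\vartheta(p):=\frac{(\mu_1-\mu_2)p+\mu_2-r}{\sigma},\qquad \beta(p):=\frac{\mu_1-\mu_2}{\sigma}\,p(1-p).
\]
The follower's posterior probability $P$ of $\mu_1$ lies in $(0,1)$ and satisfies $dP=\beta(P)\big((\rho-\vartheta(P))\,dt+dW\big)$. By \cite[Lemma 3.1 and Theorem 3.1]{HZ}, the strategy
\begin{equation}\label{follower}
u_2(t)=\frac{2\hat u(t,P(t))+\lambda_2u_1(t)}{2-\lambda_2},\qquad \hat u:=\frac{\vartheta}{\gamma_2\sigma}-\frac{\beta\,\partial_pa_2}{\sigma},
\end{equation}
is an intrapersonal equilibrium for him against every right-continuous step path of $u_1$. Here $a_2$ is the bounded classical solution of
\begin{equation}\label{cauchy}
\partial_ta_2-\vartheta\beta\,\partial_pa_2+\tfrac12\beta^2\partial_{pp}a_2+\vartheta^2/\gamma_2=0,\qquad a_2(T,\cdot)=0.
\end{equation}
We assume that he uses \eqref{follower}. As in \cite{HZ}, his posterior is based on prices only. The leader's mixed wealth $Z:=X_1-\lambda_1(X_1+X_2)/2$ then obeys
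\begin{equation}\label{Z}
dZ=\Big(\chi u_1-\frac{\lambda_1\hat u(t,P)}{2-\lambda_2}\Big)\big((\mu-r)\,dt+\sigma\,dW\big),\qquad\chi:=\frac{2-\lambda_1-\lambda_2}{2-\lambda_2}.
\end{equation}
She also earns $\lambda_0H(\nu)$ per unit time while holding a position sampled from $\nu$, where $\lambda_0>0$ and $H$ is differential entropy. Under continuous sampling, her equilibrium value net of $Z(0)$ is \cite[Theorem 4.1]{HZ}
\begin{equation}\label{Vhat}
\hat V=\Big[\frac{\rho^2}{2\gamma_1}+\frac{\lambda_0}{2}\log\frac{2\pi\lambda_0}{\gamma_1\sigma^2\chi^2}\Big]T.
\end{equation}

\subsection{Adapted Grids}

\begin{definition}
A grid is a finite sequence $\D=\{\tau_k\}_{k=0}^n$ of $(\cF_t)$-stopping times with $0=\tau_0\le\dots\le\tau_n=T$ and $\tau_{k+1}>\tau_k$ on $\{\tau_k<T\}$. Its mesh $|\D|$ is the essential supremum of $\max_k\Delta\tau_k$, where $\Delta\tau_k:=\tau_{k+1}-\tau_k$.
\end{definition}

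A subscript $k$ on $\E$, $\Var$ or $\Cov$ denotes conditioning on $\cF_{\tau_k}$. A {\it policy} on $\D$ is a sequence $\Pi=\{\Pi_k\}$, where $\Pi_k$ is an $\cF_{\tau_k}$-measurable probability density on $\R$, such that
\[
\E\sum_k\Big(\int u^2\,\Pi_k(u)\,du+|H(\Pi_k)|\Big)\Delta\tau_k<\infty.
\]
Given the stock path, positions are sampled independently from the $\Pi_k$, and the $k$th one is held on $[\tau_k,\tau_{k+1})$. Expectations include this sampling. The objective \cite[(2.18)]{HZ} of the self at $\tau_k$, net of her current wealth, is
\[
J_k(\Pi):=\E_k\Big[Z(T)-Z(\tau_k)+\lambda_0\sum_{j\ge k}H(\Pi_j)\Delta\tau_j\Big]-\frac{\gamma_1}{2}\Var_k\big[Z(T)-Z(\tau_k)\big].
\]

\begin{definition}\label{def:eq}
A policy $\Pi$ is an equilibrium on $\D$ if, for each $k$ and a.s.\ on $\{\tau_k<T\}$, the density $\Pi_k$ maximizes $J_k$ among all densities with finite second moment, with $\{\Pi_j\}_{j>k}$ held fixed. The premium of $\D$ is $\Gamma(\D):=J_0(\Pi)-\hat V$.
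\end{definition}

\begin{remark}
As in \cite[Definition 2.7]{HZ}, a self may change her position but not the grid. Unlike there, we allow no tolerance and do not confine deviations to a ball. In exchange, the policy may depend on the grid and need not be Markov.
\end{remark}

\subsection{Normalization}

Set $B_t:=\rho W(t/\rho^2)$ and $R_t:=t+B_t$, so that $B$ is a standard Brownian motion. On this clock, \eqref{Z} reads
\[
\gamma_1\,dZ=(a-\varphi)\,dR,\qquad a:=\frac{\gamma_1\sigma\chi}{\rho}\,u_1,\qquad\varphi:=\frac{\gamma_1\sigma\lambda_1}{\rho(2-\lambda_2)}\,\hat u.
\]
Up to a term that no policy affects, $\gamma_1J_k$ is the objective with risk aversion $1$ and weight $\lambda:=\gamma_1\lambda_0/\rho^2$ on the entropy of $a$. The horizon and the mesh are multiplied by $\rho^2$, and the premium by $\gamma_1$.

{\it The two theorems are stated in the original units. The lemmas and proofs use the normalized units}, with the horizon again called $T$. In these units $\hat V=\frac T2+\frac{\lambda T}2\log(2\pi\lambda)$. We write $M_t:=e^{-B_t-t/2}$ and $d\Q:=M_T\,d\P$, so that $R$ is a $\Q$-Brownian motion. Positive constants $c,C,\dots$, including those implied by $O(\cdot)$ and $\asymp$, depend on neither $T$ nor the grid.

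We need bounds on the follower's position that are uniform in the horizon.

\begin{lemma}\label{lem:phi}
The process $\varphi$ is an It\^o process. It is bounded by a constant independent of $T$, and so are its drift and diffusion coefficients.
\end{lemma}

\section{The Leader's Problem on a Given Grid}\label{sec:eq}

A well-chosen stopping time can make the return on a position almost riskless. The next lemma limits this effect. Put
\[
q(s):=(1+s)^{-3/2}e^{-s/2},\qquad s\ge0.
\]

\begin{lemma}\label{lem:hold}
There is $C_0\ge2$ such that, with $K(s):=C_0/q(s)$, every stopping time $\tau\le s$ satisfies
\[
x^2+\E[\tau]\le K(s)\,\E\big[(x-R_\tau)^2\big]\qquad\forall x\in\R.
\]
\end{lemma}

Note that $K$ is increasing and $K(s)\ge2+2s$. For a stopping time $0<\tau\le s$, define
\begin{equation}\label{mvL}
m:=\E[\tau]=\E[R_\tau],\qquad v:=\Var R_\tau,\qquad b:=\frac{m}{v+m^2},\qquad L:=1-\frac mv(R_\tau-m).
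\end{equation}
The variable $L$ is the weight mentioned in the introduction. By direct computation, Lemma~\ref{lem:hold} with $x=m$, and the bound $\E[R_\tau^2]\le(2+2s)m$,
\begin{equation}\label{basic}
\E[L]=1,\quad\E[LR_\tau]=0,\quad\E[L^2]=1+\frac{m^2}v,\quad\frac1{K(s)}\le b\le\frac mv\le K(s).
\end{equation}
If $\tau$ is deterministic, then $m=v=\tau$ and $L=1-B_\tau$.

Now fix a grid. Given $\cF_{\tau_k}$, the duration $\Delta\tau_k$ is a stopping time of the Brownian motion restarted at $\tau_k$. Statements about a single stopping time therefore apply conditionally to each step. On $\{\tau_k<T\}$, let $m_k,v_k,b_k,L_k$ be the quantities \eqref{mvL} for step $k$. Sums over $k$ run over these steps only. Let $\Delta R_k$ and $\Delta B_k$ be the increments over step $k$, and let $F_k:=\int_{\tau_k}^{\tau_{k+1}}\varphi\,dR$. Since $\varphi$ is bounded,
\begin{equation}\label{F}
|\E_k[F_k]|\le Cm_k\quad\hbox{and}\quad\E_k[F_k^2]\le C(1+s)m_k\qquad\hbox{if }\Delta\tau_k\le s.
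\end{equation}
Set $g_k=w_k=0$ on $\{\tau_k=T\}$. On $\{\tau_k<T\}$, put $Y_k:=g_{k+1}-F_k$ and define recursively
\begin{align}
g_k&:=\frac{m_k^2}{v_k}+\E_k[L_kY_k],\qquad\qquad\bar a_k:=\frac{m_k-\Cov_k(\Delta R_k,Y_k)}{v_k},\label{g}\\
w_k&:=\frac{m_k^2}{v_k}+\min_{a\in\R}\Var_k(Y_k+a\Delta R_k)+\E_k[w_{k+1}].\label{w}
\end{align}

\begin{lemma}\label{lem:eq}
Every grid has a unique equilibrium, in which the $k$th position has law $\mathcal N(\bar a_k,\lambda b_k)$. The variables $g_k$ and $w_k$ are bounded, and they are the conditional mean and variance of $G_k:=\sum_{j\ge k}(\bar a_j\Delta R_j-F_j)$. Moreover,
\begin{equation}\label{premium}
\Gamma(\D)=g_0-\frac{w_0}2-\frac T2+\cE,\qquad\cE:=\frac\lambda2\,\E\sum_km_k\log b_k,\qquad|\cE|\le CT(1+T).
\end{equation}
\end{lemma}

The recursion \eqref{g}--\eqref{w}, and our estimates for it, apply equally to grids that start at a stopping time. On an event in $\cF_{\tau_k}$, the pair $(g_k,w_k)$ is unaffected by how the grid continues off that event. We can therefore build grids by pasting continuations together, repeating the date $T$ where needed.

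\begin{remark}
If $\lambda_1=0$ and the grid is deterministic, then $\varphi=0$, $g_0=w_0=T$ and $b_k<1$. Hence $\Gamma(\D)<0$. In this case, a positive premium requires dates that react to the price.
\end{remark}

\section{Grids of Small Mesh}\label{sec:mesh}

On a dense grid, $g_k$ should be close to the remaining time. We therefore study
\[
\psi_k:=g_k-(T-\tau_k).
\]
Negative weights will be controlled by
\[
\eta(h):=\frac8h\exp\Big(-\frac{(1-2\sqrt h)^2}{2h}\Big)=\exp\Big(-\frac{1+o(1)}{2h}\Big)\qquad\hbox{as }h\downarrow0.
\]

\begin{lemma}\label{lem:short}
There is $h_0>0$ such that the following hold on $\{\tau_k<T\}$ whenever $\Delta\tau_k\le h\le h_0$.
\begin{itemize}
\item[(i)] Both $m_k/v_k$ and $b_k$ equal $1+O(\sqrt h)$, and $\E_k[L_k\Delta\tau_k]\ge m_k/2$.
\item[(ii)] $L_k\ge0$ on $\{\Delta B_k\le1-2\sqrt h\}$, and $\E_k|L_k|\le1+\eta(h)m_k$.
\item[(iii)] $\psi_k=\E_k[L_k\psi_{k+1}]+f_k$, where
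\[
f_k=-\frac{m_k}{v_k}\,\E_k[\Delta\tau_k\Delta B_k]+O(hm_k)=O(\sqrt h\,m_k).
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:stable}
If $h_0$ is small enough and $|\D|\le h\le h_0$, then for all $k$,
\[
|\psi_k|\le C\sqrt h\,Te^{4\eta(h)T}\qquad\hbox{and}\qquad w_k\le CT\Big(1+\max_{j\ge k}\|g_j\|_\infty^2\Big).
\]
\end{lemma}

Let $T\ge1$. Starting from any stopping time before $T$, we can divide the remaining time into so many equal steps that, by Lemma~\ref{lem:stable},
\begin{equation}\label{neutral}
|\psi_k|\le1\quad\hbox{and}\quad w_k\le CT^3\qquad\hbox{at all of these dates}.
\end{equation}
We call this a {\it neutral} continuation. Its mesh can be as small as we like.

The next lemma says that selves who trade densely turn anticipated gains into their risk-neutral price, without adding variance.

\begin{lemma}\label{lem:dense}
Fix $t'\in(0,T]$ and a grid on $[t',T]$, with initial values $g',\psi',w'$ (all zero if $t'=T$). Let $\tau_0<t'$ be a stopping time, and extend the grid by dividing $[\tau_0,t']$ into $n$ equal steps. As $n\to\infty$, $\psi_0\to\E^\Q[\psi'\mid\cF_{\tau_0}]$ uniformly. If $\tau_0=0$, then also $w_0\to t'+\E[w']$.
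\end{lemma}

Taking $t'=T$ and using \eqref{premium} and Lemma~\ref{lem:short}(i), we see that $\Gamma(\D)\to0$ along uniform grids. So $\hat V$ is indeed the dense limit of the exact equilibrium values.

\begin{theorem}\label{thm:mesh}
Assume $\rho\ne0$. Fix $\alpha>0$, and let $\Gamma_\alpha(T)$ be the supremum of $\Gamma(\D)$ over grids with $|\D|\le\alpha/(\rho^2\log T)$. As $T\to\infty$:
\begin{itemize}
\item[(i)] if $\alpha<1/2$, then $0\le\Gamma_\alpha(T)=O(T/\sqrt{\log T})$;
\item[(ii)] if $\alpha>1/2$, then $\Gamma_\alpha(T)=\exp\big(T^{1-1/(2\alpha)+o(1)}\big)$.
\end{itemize}
\end{theorem}

\begin{proof}
In normalized units the mesh bound is $h=(\alpha+o(1))/\log T$, so $\eta(h)=T^{-1/(2\alpha)+o(1)}$. Let $|\D|\le h$. Since $\E\sum_km_k=T$, \eqref{w} and Lemma~\ref{lem:short}(i) give $w_0\ge(1-C\sqrt h)T$ and $|\cE|\le C\sqrt h\,T$. By \eqref{premium} and Lemma~\ref{lem:stable},
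\[
\Gamma(\D)=\psi_0+\frac{T-w_0}2+\cE\le C\sqrt h\,Te^{4\eta(h)T}.
\]
This proves both upper bounds, and uniform grids give $\Gamma_\alpha(T)\ge0$. It remains to construct a grid for $\alpha>1/2$. Put $N:=\lfloor T/(5h)\rfloor$. We describe three phases, in reverse order of time.

{\bf Step 1:} Create a polynomial gain. Starting at $T/2+Nh$, take $N$ steps, each a copy of $\tau:=h\wedge\inf\{t:B_t=\sqrt h\}$. They end by $9T/10$, and we continue neutrally. Brownian scaling gives
\[
\E[\tau B_\tau]=\E[(\tau-h)B_\tau]=-\sqrt h\,\E[h-\tau]=-ch^{3/2}.
\]
For large $T$, Lemma~\ref{lem:short} shows that these steps have $L_k\ge0$ and $f_k\ge ch^{3/2}/2$. As $\E_k[L_k]=1$, the value of $\psi$ at the start of this phase is a.s.\ at least $cNh^{3/2}/2-1=T^{1-o(1)}$.

{\bf Step 2:} Multiply the gain. Starting at $T/2$, take up to $N$ steps of length $h$. Their weights are $L_k=1-\Delta B_k$. After the first step with $L_k<0$, continue neutrally. If there is no such step, proceed to Step 1. Put
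\[
\eta':=\E[(B_h-1)^+]=T^{-1/(2\alpha)+o(1)},
\]
so that $\E_k[L_k^-]=\eta'$ and $\E_k[L_k^+]=1+\eta'$. If $\psi_{k+1}\ge x$ on $\{L_k\ge0\}$, then \eqref{neutral} and Lemma~\ref{lem:short}(iii) yield
\[
\psi_k\ge(1+\eta')x-\eta'-Ch^{3/2}\ge(1+\eta')x-1.
\]
Each step thus multiplies $x-1/\eta'$ by $1+\eta'$. Because $\alpha>1/2$, Step 1 lets us start from $x=1+1/\eta'$. The value of $\psi$ at $T/2$ is then at least
\[
(1+\eta')^N=\exp\big(T^{1-1/(2\alpha)+o(1)}\big).
\]
By Lemma~\ref{lem:stable}, the value of $w$ at $T/2$ is at most $e^{o(T)}$.

{\bf Step 3:} Sell the gain. Use the continuation of Step 2 on $\sfA:=\{R_{T/2}\le0\}$, and a neutral one off $\sfA$. We have $\Q(\sfA)=1/2$ and $\P(\sfA)\le e^{-T/4}$. The values at $T/2$ therefore satisfy
\[
\E^\Q[\psi']\ge\tfrac12(1+\eta')^N-1,\qquad\E[w']\le CT^3.
\]
Divide $[0,T/2]$ into sufficiently many equal steps. The whole grid has mesh at most $h$, and Lemma~\ref{lem:dense} and \eqref{premium} give $\Gamma(\D)\ge\frac12(1+\eta')^N-CT^3$.
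\end{proof}

\section{The Leader's Best Grid}\label{sec:best}

We now remove the bound on the mesh.

\subsection{How Fast Gains Can Be Multiplied}

Without a mesh bound, one step can have $\E|L|$ very large, and a grid can have arbitrarily many steps. The key estimate shows that multiplication nevertheless takes time.

\begin{lemma}\label{lem:speed}
Let $0<\tau\le s$ be a stopping time, and let $K=K(s)$ and $\Lambda\ge(24K)^2$. Then
\[
\E\big[|L|\,e^{-\Lambda(\tau\wedge1)/2}\big]\le1-\frac{m}{16K^3}.
\]
\end{lemma}

Backward induction turns this into a bound that does not depend on the number of dates.

\begin{lemma}\label{lem:double}
There is $C_1>0$ such that $|g_k|\le\exp\big(C_1K(T-\tau_k)^2\big)$ for every grid and every $k$.
\end{lemma}

\subsection{Chains of Two-Exit Steps}

We next show that the rate $K(s)^2$ can be attained up to a constant. Let $s\ge1$, $\ell\in(0,1]$ and $\eps\in(0,1/2]$, and write $\zeta_x:=\inf\{t:R_t=x\}$. A {\it two-exit step} is the stopping time
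\begin{equation}\label{twoexit}
\tau:=\begin{cases}\zeta_{(1-\eps)\ell}&\hbox{on }\sfE:=\{\zeta_{(1-\eps)\ell}\le\ell^2\},\\ \zeta_\ell\wedge s&\hbox{on }\sfE^c.\end{cases}
\end{equation}
We call $\sfE$ the {\it early exit}. The two target returns differ by only a fraction $\eps$. To hedge a gain that follows the early exit alone, a self must take a position whose expected profit is about $1/\eps$ times that gain.

\begin{lemma}\label{lem:twoexit}
There is an absolute constant $A\ge1$ with the following property. If $\eps^2\ell=Aq(s)$, then the step \eqref{twoexit} has $L>0$ on $\sfE$, and
\[
\frac{m^2}v\asymp\frac1{\eps^2},\qquad\E[L;\sfE]\asymp\frac1\eps,
\]
with absolute implied constants.
\end{lemma}

Fix an absolute constant $\eps_0$ so small that Lemma~\ref{lem:twoexit} gives $\E[L;\sfE]\ge2$ when $\eps=\eps_0$. For large $T$, define $s$, $q$, $\ell_0$ and $T_1$ by
\begin{equation}\label{params}
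q=q(s),\qquad\ell_0=\frac{Aq}{\eps_0^2}=\frac1{\sqrt{3T}},\qquad T_1=T-s-3.
\end{equation}
Then $q\asymp T^{-1/2}$ and $s\sim\log T$. We use two kinds of two-exit steps. A {\it near} step has $(\ell,\eps)=(\ell_0,\eps_0)$, and a {\it far} step has $(\ell,\eps)=(1,\sqrt{Aq})$. Let $\Theta\in[2,C]$ be the value of $\E[L;\sfE]$ for a near step.

For an integer $0\le j\le3T$, the {\it chain of order $j$} is the following grid on $[T_1,T]$. Take a far step, then $j$ near steps, then another far step, but move on to the next of these only after an early exit. When the sequence is broken or completed, take one final step to $T$. This final step begins by $T_1+1+j\ell_0^2+s\le T-1$, so the chain is well defined.

\begin{lemma}\label{lem:chain}
Let $x_j:=\Theta^jq^{-1/2}$. There are $c_2,C_2>0$ such that, for large $T$ and $0\le j\le3T$, the values at $T_1$ of the chain of order $j$ satisfy
\[
g\ge c_2x_j/q\qquad\hbox{and}\qquad w\le C_2x_j^2/q\qquad\hbox{a.s.}
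\]
\end{lemma}

The order $j$ thus sets the scale of the gain, while its squared Sharpe ratio stays at least of order $1/q$. This leads to our main result.

\begin{theorem}\label{thm:best}
Assume $\rho\ne0$. There are $c,C,T_0>0$, depending only on the model parameters other than $T$, such that
\[
c\,e^{\rho^2T}\frac{(\log T)^3}{\sqrt T}\ \le\ \sup_\D\Gamma(\D)\ \le\ C\,e^{\rho^2T}\frac{(\log T)^3}{\sqrt T}\qquad\forall\,T\ge T_0.
\]
For every $h>0$, the lower bound is achieved by a grid that agrees with a deterministic grid of mesh at most $h$ outside an event of probability at most $e^{-\rho^2T}$.
\end{theorem}

\begin{proof}
If $q(s)\asymp T^{-1/2}$, then $s\sim\log T$, and hence
\begin{equation}\label{order}
\frac{e^{-s}}{q(s)}=(1+s)^3q(s)\asymp\frac{(\log T)^3}{\sqrt T}.
\end{equation}

{\bf Step 1:} The lower bound. Use the parameters \eqref{params}. Put $M:=M_{T_1}$ and $\sfA:=\{e^T\le M\le e^{2T}\}$. Markov's inequality gives $\P(\sfA)\le e^{-T}$. Under the probability $e^{-T_1}M^2\,d\P$, the variable $\log M$ has law $\mathcal N(3T_1/2,T_1)$. Hence $\E[M^2;\sfA]\ge e^{T_1}/2$ for large $T$.

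On $\sfA$, let $j$ be the largest integer with $x_j\le c_2M/C_2$. It is $\cF_{T_1}$-measurable. For large $T$ we have $j\ge0$ and $2^j\le e^{2T}$, so $j\le3T$. Also $x_j\ge cM$, because $\Theta\le C$. From $T_1$, follow the chain of order $j$ on $\sfA$ and a neutral continuation off $\sfA$. Let $g',w'$ be the resulting values at $T_1$. By Lemma~\ref{lem:chain},
\[
Mg'-\frac{w'}2\ge\frac{x_j}q\Big(c_2M-\frac{C_2x_j}2\Big)\ge\frac{c_2x_jM}{2q}\ge\frac{cM^2}q\qquad\hbox{on }\sfA.
\]
Divide $[0,T_1]$ into $n$ equal steps. By Lemma~\ref{lem:dense}, $g_0-w_0/2\to T_1/2+\E[Mg'-w'/2]$. Using \eqref{neutral} off $\sfA$, and then \eqref{premium}, we get
\[
\Gamma(\D)\ge c\,e^{T_1}/q-CT^3\qquad\hbox{for all large }n.
\]
By \eqref{order}, this is the lower bound. Off $\sfA$ the grid is deterministic, and its mesh can be made arbitrarily small.

{\bf Step 2:} The upper bound. Now define $s$ by $C_1K(s)^2=T/4$, and put $T_1:=T-s$. Again $q(s)\asymp T^{-1/2}$. Take any grid, and let $j$ be the first index with $\tau_j\ge T_1$. By Lemma~\ref{lem:eq},
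\[
\E[G_0\mid\cF_{\tau_j}]=I+U,\qquad I:=\sum_{k<j}\bar a_k\Delta R_k,\qquad U:=g_j-\int_0^{\tau_j}\varphi\,dR.
\]
Lemma~\ref{lem:double} gives $\|U\|_2\le Ce^{T/4}$. With $x:=\E[I]$, it follows that
\begin{equation}\label{reduce}
g_0\le x+Ce^{T/4},\qquad w_0\ge\Var(I+U)\ge\tfrac12\Var I-Ce^{T/2}.
\end{equation}
No rebalancing occurs strictly between $T_1$ and $\tau_j$. Thus $I=I'+\bar a_{j-1}(R_{\tau_j}-R_{T_1})$, where $I'$ is the gain of the positions $\bar a_k$ up to $T_1$. Both $I'$ and $\bar a_{j-1}$ are $\cF_{T_1}$-measurable. Applying Lemma~\ref{lem:hold} conditionally on $\cF_{T_1}$, after dividing by $\bar a_{j-1}$ where it is nonzero, we obtain
\[
\Var I=\E[(x-I)^2]\ge\E[(x-I')^2]/K(s).
\]
Since $\E\sum_k\bar a_k^2\Delta\tau_k<\infty$ and $M_T\in L^2$, the square root of $\sum_k\bar a_k^2\Delta\tau_k$ is $\Q$-integrable. Therefore $\E^\Q[I']=0$, and
\[
x^2=\big(\E[M_{T_1}(x-I')]\big)^2\le e^{T_1}\E[(x-I')^2].
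\]
Inserting these two bounds in \eqref{reduce} and \eqref{premium} gives
\[
\Gamma(\D)\le x-\frac{x^2e^{-T_1}}{4K(s)}+Ce^{T/2}\le K(s)e^{T-s}+Ce^{T/2}.
\]
By \eqref{order}, this is the upper bound.
\end{proof}

\begin{remark}
The follower enters the proofs only through Lemma~\ref{lem:phi}. Taking $\lambda_1=0$ gives both theorems for a single entropy-regularized mean-variance investor. Like the precommitted optimum, the equilibria in Theorem~\ref{thm:best} use exponentially large positions on rare events, so the absence of position limits is essential.
\end{remark}

\begin{remark}
We have not identified a leading constant in Theorem~\ref{thm:best}, or the order of $\Gamma_\alpha(T)$ at $\alpha=1/2$. For $\lambda_1>0$, we also leave open the best premium among deterministic grids.
\end{remark}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:phi}}
This proof alone uses the original clock. Put $y:=\frac{\sigma}{\mu_1-\mu_2}\log\frac p{1-p}$. Then $\beta\partial_p=\partial_y$ and $\beta^2\partial_{pp}=\partial_{yy}-\beta'\partial_y$. The sum $\vartheta+\beta'/2$ is a constant $\bar\vartheta$. The differential operator in \eqref{cauchy} therefore becomes $\mathcal L=\partial_t-\bar\vartheta\partial_y+\frac12\partial_{yy}$. As a function of $y$, $\vartheta$ is an affine image of a logistic function, so it is bounded together with all its derivatives. By the Feynman--Kac formula,
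\[
\gamma_2a_2(t,y)=\int_0^{T-t}\E\big[\vartheta^2(y-\bar\vartheta u+W(u))\big]\,du.
\]
As $\vartheta$ is affine in $p$, we have $\mathcal L\vartheta=-\vartheta\,\partial_y\vartheta$. Differentiating under the integral and using It\^o's formula gives
\[
\gamma_2\partial_ya_2=2\vartheta-2\tilde\vartheta,\qquad\tilde\vartheta(t,y):=\E\big[\vartheta(y-\bar\vartheta(T-t)+W(T-t))\big].
\]
Hence $\hat u=(2\tilde\vartheta-\vartheta)/(\gamma_2\sigma)$. So $\hat u$, $\partial_y\hat u$, $\partial_{yy}\hat u$ and $\partial_t\hat u$ are bounded uniformly in $T$. Along $P$ we have $dy=(\rho-\bar\vartheta)\,dt+dW$, and It\^o's formula completes the proof.

\subsection{Proof of Lemma~\ref{lem:hold}}
Recall that $\zeta_\ell=\inf\{t:R_t=\ell\}$. For $\ell>0$, the reflection principle and Girsanov's theorem show that $\ell-R_s$ has, on $\{\zeta_\ell>s\}$, the density
\[
\frac{e^{\ell-z-s/2}}{\sqrt{2\pi s}}\,e^{-(z-\ell)^2/(2s)}\big(1-e^{-2\ell z/s}\big),\qquad z>0.
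\]
For $\ell\le1\le s$, this is at most $C\ell q(s)ze^{-z}$, and it is at least $c\ell q(s)$ on $[1,2]$. Consequently,
\begin{equation}\label{tail}
\P(\zeta_{1/8}>s)\ge cq(s)\ \ (s\ge0),\qquad\E\big[1+(\ell-R_s)^2;\zeta_\ell>s\big]\le C\ell q(s)\ \ (\ell\le1\le s).
\end{equation}

Put $X:=x-R$. If $x\ge1/4$, then $X_\tau\ge x/2$ on $\{\zeta_{1/8}>s\}$. If $x\le-1/4$, then $X_\tau\le x/2$ on $\{\inf_tR_t>-1/8\}$, an event of probability $1-e^{-1/4}$. Thus $\E[X_\tau^2]\ge cq(s)x^2$ whenever $|x|\ge1/4$, where we may take $c\le1$.

For general $x$, let $\theta:=\tau\wedge\inf\{t:|X_t|\ge1/4\}$. The strong Markov property gives $\E[X_\tau^2]\ge cq(s)\E[X_\theta^2]$. Before $\theta$, the drift of $X^2$ is $1-2X\ge1/2$, so $\E[X_\theta^2]\ge x^2+\E[\theta]/2$. On $\{\tau>\theta\}$, we have $|X_\theta|\le4X_\theta^2$ and $|X_\tau|\le\frac14+X_\tau^2\le4X_\theta^2+X_\tau^2$. Hence
\[
\E[\tau-\theta]=\E[X_\theta-X_\tau;\tau>\theta]\le8\E[X_\theta^2]+\E[X_\tau^2].
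\]
Altogether, $x^2+\E[\tau]\le10\E[X_\theta^2]+\E[X_\tau^2]\le C\,\E[X_\tau^2]/q(s)$.

\subsection{Proof of Lemma~\ref{lem:eq}}
By \eqref{basic}, $m_k^2/v_k\le TK(T)$. Together with \eqref{F} and backward induction, this shows that $g_k$ and $w_k$ are bounded. So is $\bar a_k^2m_k$, which is at most $2K(T)(m_k^2/v_k+\Var_kY_k)$. As $|\log b_k|\le\log K(T)$, the stated Gaussian laws form a policy.

We now argue backward in $k$. Suppose that the later selves use the stated laws, and that $G_{k+1}$ has conditional mean $g_{k+1}$ and variance $w_{k+1}$. Let self $k$ choose a density $\nu$ with mean $a$ and variance $z$. Given the stock path, the sampling errors are centered and independent. They leave the mean unchanged and contribute separate terms to the variance. By the law of total variance, the part of her objective that depends on $\nu$ is
\[
am_k-\tfrac12\Var_k(a\Delta R_k+Y_k)-\tfrac12z(v_k+m_k^2)+\lambda m_kH(\nu).
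\]
For given mean and variance, entropy is maximized only by the Gaussian law, for which $H(\nu)=\frac12\log(2\pi ez)$. The unique maximizer therefore has $a=\bar a_k$ and $z=\lambda b_k$.

We have $\E_k[G_k]=\bar a_km_k+\E_k[Y_k]=g_k$. Also, $\bar a_k$ exceeds the minimizer in \eqref{w} by $m_k/v_k$, which gives $\Var_kG_k=w_k$. This completes the induction.

At the maximizer, the last two terms of the display add up to $\frac\lambda2m_k\log(2\pi\lambda b_k)$. Summing over $k$, subtracting $\hat V$ and using $\E\sum_km_k=T$ gives \eqref{premium}, with $|\cE|\le\frac\lambda2T\log K(T)$.

\subsection{Proof of Lemma~\ref{lem:short}}
Condition on $\cF_{\tau_k}$, restart time there, and write $\tau=\Delta\tau_k$.

(i) We have $\Var B_\tau=m$ and $\E[\tau^2]\le hm$. Hence $|\sqrt v-\sqrt m|\le\sqrt{hm}$ and $m^2\le hm$, which give the claims on $m/v$ and $b$. Moreover, $\E[L\tau]=m-\frac mv\Cov(R_\tau,\tau)=m(1+O(\sqrt h))$.

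(ii) Put $\ell:=1-2\sqrt h$ and $\kappa:=\ell/h$. Since $v/m\ge(1-\sqrt h)^2\ge1/2$,
\[
L^-=\frac mv\Big(R_\tau-m-\frac vm\Big)^+\le2(B_\tau-\ell)^+.
\]
This proves the first claim. By It\^o's formula, $u(t):=\E[\cosh(\kappa B_{\tau\wedge t})-1]$ satisfies $u(t)\le\frac{\kappa^2}2\big(m+\int_0^tu\big)$. Gronwall's lemma gives $u(h)\le\frac{\kappa^2}2me^{\kappa^2h/2}$. For small $h$ we have $e^{\kappa\ell}\ge4$, so $(x-\ell)^+\le\frac4\kappa e^{-\kappa\ell}(\cosh(\kappa x)-1)$ for all $x$. Therefore
\[
\E|L|=1+2\E[L^-]\le1+8\kappa me^{-\ell^2/(2h)}\le1+\eta(h)m.
\]

(iii) By \eqref{g}, $f=m^2/v-\E[L\tau]-\E[LF]$. The first two terms equal
\[
\frac mv\big(m-v+\Cov(R_\tau,\tau)\big)=\frac mv\big(m-\Cov(R_\tau,B_\tau)\big)=-\frac mv\,\E[\tau B_\tau],
\]
and $|\E[\tau B_\tau]|\le\sqrt h\,m$. Since $\E[LR_\tau]=0$, we have $\E[LF]=\E[L(F'+F'')]$, where
\[
F':=\int_0^\tau(\varphi_t-\varphi_0)\,dt,\qquad F'':=\int_0^\tau(\varphi_t-\varphi_0)\,dB_t.
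\]
By Lemma~\ref{lem:phi},
\[
\iota:=\E\int_0^\tau(\varphi_t-\varphi_0)^2\,dt\le\int_0^h\E\big[(\varphi_{t\wedge\tau}-\varphi_0)^2\big]\,dt\le Chm.
\]
We have $|\E[F']|\le\sqrt{m\iota}$, $\|F'\|_2\le\sqrt{h\iota}$ and $\|F''\|_2=\sqrt\iota$. It\^o's isometry gives $\Cov(B_\tau,F'')=\E[F']$. Hence
\[
\E[LF]=\Big(1-\frac mv\Big)\E[F']-\frac mv\big(\Cov(B_\tau,F')+\Cov(\tau,F'+F'')\big)=O(\sqrt{hm\iota})=O(hm).
\]

\subsection{Proof of Lemma~\ref{lem:stable}}
Write $\eta=\eta(h)$, and take $C'$ with $|f_k|\le C'\sqrt h\,m_k$. Put $\Psi(s):=C'\sqrt h\,(e^{4\eta s}-1)/\eta$, so that $\Psi'=4\eta\Psi+4C'\sqrt h$. If $h_0$ is small, then $\Psi(s-t)\le\Psi(s)-t\Psi'(s)/2$ for $0\le t\le h$. Suppose that $|\psi_{k+1}|\le\Psi(T-\tau_{k+1})$, and let $s=T-\tau_k>0$. Lemma~\ref{lem:short} gives
\[
|\psi_k|\le(1+\eta m_k)\Psi(s)-\tfrac14m_k\Psi'(s)+C'\sqrt h\,m_k=\Psi(s).
\]
The first claim follows by backward induction, since $\Psi(T)\le4C'\sqrt h\,Te^{4\eta T}$.

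For the second claim, let $\bar g:=\max_{j\ge k}\|g_j\|_\infty$ and $z_j:=\Var_j(g_{j+1})$ for $j\ge k$. By \eqref{g}, \eqref{F} and Lemma~\ref{lem:short}(i), we have $|g_j-\E_j[g_{j+1}]|\le C(m_j+\sqrt{m_jz_j})$. Therefore
\[
z_j\le\E_j[g_{j+1}^2]-g_j^2+2\bar g\,\big|g_j-\E_j[g_{j+1}]\big|\le\E_j[g_{j+1}^2]-g_j^2+\tfrac12z_j+C(1+\bar g^2)m_j.
\]
Summing gives $\E_k\sum_{j\ge k}z_j\le CT(1+\bar g^2)$. Finally, \eqref{w} and \eqref{F} give $w_k\le\E_k\sum_{j\ge k}(Cm_j+2z_j)$.

\subsection{Proof of Lemma~\ref{lem:dense}}
The new steps have length $\delta=(t'-\tau_0)/n$ and weights $L_k=1-\Delta B_k$. Put $N_k:=\prod_{j<k}L_j$, so that $\E_0[N_k^2]=(1+\delta)^k\le e^T$. By Lemma~\ref{lem:short}(iii),
\[
\big|\psi_0-\E_0[N_n\psi']\big|=\Big|\sum_{k<n}\E_0[N_kf_k]\Big|\le Ce^{T/2}T\sqrt\delta.
\]
Since $\E[(1-B_\delta)M_\delta]=1+\delta$, we have $\E_0[(N_n-M_{t'}/M_{\tau_0})^2]=e^{n\delta}-(1+\delta)^n$. This tends to $0$ uniformly. As $\psi'$ is bounded, the first claim follows.

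Now let $\tau_0=0$. By \eqref{w}, we must show that $\E\sum_{k<n}\min_a\Var_k(Y_k+a\Delta R_k)\to0$. Put
\[
\xi_k:=g_k-(t'-\tau_k)-\int_0^{\tau_k}\varphi\,dR.
\]
Then $\xi_k=\E_k[L_k\xi_{k+1}]$, and $Y_k-\xi_{k+1}$ is $\cF_{\tau_k}$-measurable. The terminal variable $\xi_n\in L^2$ does not depend on $n$. A backward SDE with a Lipschitz driver and a square-integrable terminal value has a square-integrable solution \cite{PaPe}. With a linear driver, this gives $\xi_n=x+\int_0^{t'}\pi\,dR$ for a constant $x$ and an adapted $\pi$ with $\E\int_0^{t'}\pi^2dt<\infty$.

Choose adapted processes $\pi^n$, constant on the $n$ steps, with $\E\int_0^{t'}(\pi-\pi^n)^2dt\to0$. Put $\tilde\xi_k:=\xi_k-x-\int_0^{\tau_k}\pi^n\,dR$. Then $\|\tilde\xi_n\|_2\to0$, and $\tilde\xi_k=\E_k[L_k\tilde\xi_{k+1}]$ by \eqref{basic}. The $k$th minimum above is at most $z_k:=\Var_k\tilde\xi_{k+1}$. By the Cauchy--Schwarz inequality,
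\[
\tilde\xi_k^2\le\big(|\E_k[\tilde\xi_{k+1}]|+\sqrt{\delta z_k}\big)^2\le(1+2\delta)\big(\E_k[\tilde\xi_{k+1}^2]-\tfrac12z_k\big).
\]
Multiplying by $(1+2\delta)^k$ and summing yields $\E\sum_{k<n}z_k\le2e^{2T}\|\tilde\xi_n\|_2^2\to0$.

\subsection{Proof of Lemma~\ref{lem:speed}}
Let $\mathbf e$ be an independent exponential time of rate $\Lambda$. Put
\[
\theta:=\tau\wedge\mathbf e,\qquad\sfA:=\{\tau>\mathbf e\},\qquad p:=\P(\sfA)=1-\E[e^{-\Lambda\tau}]>0.
\]

{\bf Step 1:} We show that
\begin{equation}\label{key}
v+m^2\ge\frac{m^2}p+\frac m{4K}.
\end{equation}
Conditioning on $\tau$ gives $\E[\theta]=p/\Lambda$ and $\E[\theta^2]\le2p/\Lambda^2$. Hence $\|R_\theta\|_2\le2\sqrt{p/\Lambda}$. Let $m':=\E[R_\tau;\sfA]$. Since $\tau=\theta$ off $\sfA$,
\[
|m-m'|=\big|\E[\theta]-\E[R_\theta;\sfA]\big|\le3p/\sqrt\Lambda.
\]
On $\sfA$, condition on $\mathbf e$ and the path up to that time, and apply Lemma~\ref{lem:hold} to the remaining time $\tau-\mathbf e$. This gives $\E[(R_\tau-m'/p)^2;\sfA]\ge\E[\tau-\theta]/K$. Consequently,
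\[
v+m^2\ge\E[R_\tau^2;\sfA]\ge\frac{(m')^2}p+\frac{m-p/\Lambda}K\ge\frac{m^2}p-\frac{6m}{\sqrt\Lambda}+\frac{m-p/\Lambda}K.
\]
If $m\ge2p/\Lambda$, this implies \eqref{key}, because $\sqrt\Lambda\ge24K$. Otherwise $m^2/p<2m/\Lambda\le m/(2K)$, and \eqref{key} follows from $v\ge m/K$.

{\bf Step 2:} Multiplying \eqref{key} by $p/(v+m^2)$ gives $p\ge bm+pb/(4K)$. As $b\ge1/K$, we get first $p\ge m/K$, and then $p\ge bm+m/(4K^3)$. Also $\P(\tau>1)\le m$ and $e^{-\Lambda}\le1/(8K^3)$. Hence
\[
\E\big[e^{-\Lambda(\tau\wedge1)}\big]\le1-p+e^{-\Lambda}m\le1-bm-\frac m{8K^3}.
\]
By \eqref{basic}, $\E[L^2]=1/(1-bm)\ge1$. The Cauchy--Schwarz inequality now gives
\[
\E\big[|L|e^{-\Lambda(\tau\wedge1)/2}\big]\le\Big(1-\frac m{8K^3}\Big)^{1/2}\le1-\frac m{16K^3}.
\]

\subsection{Proof of Lemma~\ref{lem:double}}
Put $\Psi(s):=\exp(C_1K(s)^2)$ with $C_1\ge24^2$. For $0\le t\le s$,
\[
K(s-t)^2\le e^{-t}K(s)^2\le\big(1-\tfrac12(t\wedge1)\big)K(s)^2.
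\]
So $\Psi(s-t)\le\Psi(s)e^{-\Lambda(t\wedge1)/2}$ with $\Lambda=C_1K(s)^2$. Suppose that $|g_{k+1}|\le\Psi(T-\tau_{k+1})$, and let $s=T-\tau_k>0$ and $K=K(s)$. By \eqref{basic} and \eqref{F},
\[
\frac{m_k^2}{v_k}+|\E_k[L_kF_k]|\le Km_k+Cm_k+\sqrt{Km_k}\sqrt{C(1+s)m_k}\le C'Km_k.
\]
Then \eqref{g} and Lemma~\ref{lem:speed} give
\[
|g_k|\le C'Km_k+\Psi(s)\Big(1-\frac{m_k}{16K^3}\Big).
\]
Choose $C_1$ so large that $e^{C_1x^2}\ge16C'x^4$ for all $x\ge2$. The right-hand side is then at most $\Psi(s)$, and backward induction applies.

\subsection{Proof of Lemma~\ref{lem:twoexit}}
By Brownian scaling, $p:=\P(\sfE)$ satisfies
\[
p\ge\P(B_1\ge1)>0,\qquad1-p\ge\P\Big(\max_{t\le1}(B_t+t)<\tfrac12\Big)>0.
\]
Write $X:=\ell-R_\tau=\eps\ell\,1_\sfE+X'$. Then $X'=0$ on $\sfE$, and $0\le X'\le(\ell-R_s)1_{\{\zeta_\ell>s\}}$. By \eqref{tail}, both $\E[X']$ and $\E[(X')^2]$ are at most $C\ell q(s)=C\eps^2\ell^2/A$, with $C$ absolute. Hence
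\[
\E[X]=\eps\ell\big(p+O(A^{-1})\big),\qquad\sqrt v=\eps\ell\big(\sqrt{p(1-p)}+O(A^{-1/2})\big).
\]
Fix $A$ large. Then $v\asymp\eps^2\ell^2$ and $\eps\ell-\E[X]\asymp\eps\ell$. In particular, $m=\ell-\E[X]\in[\ell/2,\ell]$, so $m^2/v\asymp\eps^{-2}$. On $\sfE$, the weight is the constant
\[
L=1+\frac mv\big(\eps\ell-\E[X]\big)\asymp\frac1\eps.
\]

\subsection{Proof of Lemma~\ref{lem:chain}}
Every step lasts at most $s+3$, so $\E_k[F_k^2]\le Cs^2$ by \eqref{F}. A final step has $m_k=v_k\le s+3$. Its values therefore satisfy $|g_k|\le Cs^2$ and $w_k\le Cs^2$.

Consider a two-exit step with parameter $\eps$. Off $\sfE$, it is followed by a final step. By Lemma~\ref{lem:twoexit} and \eqref{basic}, $\E_k[L_k^2]\le C/\eps^2$. So \eqref{g} and \eqref{w} give
\begin{align}
g_k&=m_k^2/v_k+\E_k[L_kg_{k+1};\sfE]+O(s^2/\eps),\label{cg}\\
w_k&\le C\eps^{-2}+Cs^4+\E_k\big[2g_{k+1}^2+w_{k+1};\sfE\big].\label{cw}
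\end{align}
We go through the chain backward, using that every power of $s$ is $o(1/q)$.

The second far step is followed by a final step on $\sfE$ as well. It thus has $g_k=m_k^2/v_k+O(s^2q^{-1/2})\asymp1/q$ and $w_k\le C/q$.

For a near step, $L_k>0$ on $\sfE$. If $\underline g\le g_{k+1}\le\overline g$ on $\sfE$ for constants $\underline g,\overline g$, then \eqref{cg} gives
\[
\Theta\underline g-Cs^2\le g_k\le\Theta\overline g+Cs^2.
\]
As $\Theta\ge2$, the errors over $i$ near steps add up to at most $Cs^2\Theta^i$. After going back through $i$ near steps, we therefore have $g_k\asymp\Theta^i/q$, uniformly in $i$. Summing the geometric series in \eqref{cw} gives $w_k\le C\Theta^{2i}/q^2$.

For the first far step, $L_k>0$ on $\sfE$ and $\E_k[L_k;\sfE]\asymp q^{-1/2}$. So \eqref{cg} and \eqref{cw} give $g\ge c\,\Theta^jq^{-3/2}$ and $w\le C\Theta^{2j}q^{-2}$. These are the stated bounds.

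\end{document}
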